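\documentclass[pre,twocolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A universal inversion curve for class manifolds in one-hidden-layer networks\\ trained on high-dimensional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
During training, the class manifolds in the hidden layer of a neural network first move apart and then approach each other again. Experiments indicate that the training error at this inversion depends almost only on the data, and a Bayesian calculation has found a similar peak as a function of temperature.
We prove the inversion, and identify where it occurs, for one-hidden-layer networks with a smooth odd nonlinearity such as $\tanh$, trained by gradient flow on the cross-entropy from a standard initialization with a small readout.
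The inputs are nearly orthogonal and well conditioned. The labels are arbitrary, provided that they correlate with a linear function and are far from linearly separable.
The width, input dimension and sample size obey $1\ll N_1\ll N_0\ll P$, with $P/N_0$ sent to infinity last.
In this limit,
(i) the distance between the class centres, in explicit units, converges to a parameter-free curve, whose single peak has height proportional to $(P/N_0)^{1/4}$, and
(ii) at the peak, the outputs on the training set converge to those of logistic regression.
Away from the decision boundary, the examples still misclassified at the inversion are therefore the errors of logistic regression, independently of the width, the activation and the learning rates.
The diverging peak is absent for random labels and for labels that a bounded linear predictor fits.
\end{abstract}

\maketitle

\emph{Introduction---}Feature learning can be observed directly in the geometry of hidden representations. In binary classification, the simplest descriptor of this geometry is the distance $D$ between the centres of the two class manifolds. Ciceri \emph{et al.}~\cite{Ciceri} found that $D$ is nonmonotonic under gradient descent. The training error at its maximum barely changes with the width, the activation or the initial weights. The examples misclassified at that time, called stragglers, are largely the same in every run. The inversion disappears when the stragglers are removed or the labels are randomized. The fraction of stragglers thus seems to be a property of the data, and its relation to other measures of task difficulty was left open.

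Corti \emph{et al.}~\cite{Corti} approached the phenomenon at equilibrium. Using the effective theory of Bayesian networks at proportional width~\cite{LiSompolinsky,Pacelli}, they found a contribution to $D^2$ equal to the squared gap between the mean outputs on the two classes, divided by a scalar order parameter $\bar Q$. Evaluated on image data, their formula peaks at a positive temperature. They interpreted this peak as a counterpart of the inversion. The calculation does not describe training in time, nor explain why the inversion point should be universal.

Two other lines of work bear on the question.
(i) Networks behave like linear classifiers early in training~\cite{Nakkiran}, which has been proved for two-layer networks on well-conditioned inputs~\cite{Hu}. These results concern the predictor and do not give a peak of $D$.
(ii) Montanari and Urbani~\cite{MU} predicted, by dynamical mean-field theory, that overfitting occurs on a slow time scale on which the readout grows and the first layer unlearns its features. This is the closest precedent for the descending branch found below. Imai \emph{et al.}~\cite{Imai} study unlearning by a fast--slow analysis of large-batch stochastic gradient descent. Nonmonotonic behaviour of other observables has been obtained in solvable models~\cite{Yang,Gusev}.
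To our knowledge, none of these works derives the inversion of $D$ or identifies the stragglers.

In this paper we do both, for nonlinear networks with both layers trained, under the assumptions and in the limit stated in the next section. The starting point is the ratio structure found in Ref.~\cite{Corti}, which we prove to hold along the training trajectory, with the squared norm of the readout in place of $\bar Q$. There are three results.
(i) The curve $D(t)$ has a universal limiting shape with one peak.
(ii) At the peak the network agrees with logistic regression on the training set.
(iii) The height of the peak diverges with $P/N_0$, whereas $D$ stays bounded for random labels and for labels that a bounded linear predictor fits.
Complete proofs are in the Supplemental Material (SM).

\emph{Setting of the training problem---}The inputs $x^\mu\in\mathbb R^{N_0}$, $\mu=1,\dots,P$, are the rows of a matrix $X$, and the labels are $y\in\{\pm1\}^P$. Both are deterministic. On $\mathbb R^P$ we use $\ip{\varphi}{\varphi'}=P^{-1}\sum_\mu\varphi_\mu\varphi'_\mu$, the norms $\|\varphi\|_k=(P^{-1}\sum_\mu|\varphi_\mu|^k)^{1/k}$, and $\|\cdot\|=\|\cdot\|_2$. Functions and products of such vectors are taken entrywise. On weights, $|\cdot|$ is the Euclidean norm.

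The outputs on the training set, the loss and the residuals are
\begin{gather*}
f=\Phi v=\sum_{i=1}^{N_1}v_i\,\sigma(Xw_i),\\
L(f)=\frac1P\sum_\mu\log(1+e^{-y_\mu f_\mu}),\qquad r(f)=\frac{y}{1+e^{yf}} .
\end{gather*}
Write $(\Phi^*\varphi)_i=\ip{\varphi}{\sigma(Xw_i)}$. Gradient flow, with a ratio $\gamma>0$ between the learning rates of the two layers, reads
\begin{equation}\label{flow}
\dot w_i=\frac{v_i}{P}X^T[\sigma'(Xw_i)\,r],\qquad \dot v=\gamma\,\Phi^*r .
\end{equation}
Our observable is $D=2|\Phi^*y|$. For balanced classes it is the distance between the class centres used in Ref.~\cite{Corti}. Training stops at the first time $t_\eta$ at which $L\le\eta$. The training error is then at most $\eta/\log2$.

The activation $\sigma$ is odd, not linear, and of class $C^2$ with bounded $\sigma'$ and $\sigma''$. For a standard normal variable $h$ we assume $\kappa=\E\sigma'(h)\ne0$. The constants $\nu_0=\E\sigma(h)^2-\kappa^2$ and $\nu_1=\E\sigma'(h)^2-\kappa^2$ are then positive. Let $V=\{X\theta\}$ be the space of linear predictors, $\Pi$ the orthogonal projection onto $V$, and $\Pi^\perp=1-\Pi$. We fix $c_0\in(0,1)$ and make three assumptions.

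\textbf{(A1)} $|x^\mu|^2=N_0$ for all $\mu$, and the spectrum of $X^TX/P$ lies in $[c_0,1/c_0]$.

\textbf{(A2)} (a) The labels are far from linearly separable: $\|(yg)_-\|_1\ge c_0\|g\|$ for all $g\in V$, where $(\cdot)_-$ is the negative part. (b) They carry a linear signal: $\|\Pi y\|\ge c_0$.

\textbf{(A3)} The $w_i(0)$ are independent with law $\mathcal N(0,I/N_0)$. The readout is $v(0)=a_0e$, with $a_0>0$ fixed and $e$ a deterministic unit vector such that $\sum_ie_i^6\le1/(c_0N_1^2)$.

Typical Gaussian or uniform readout directions satisfy (A3). Inputs uniform on the sphere, with linear labels flipped at a rate in $(0,1/2)$, are a basic example for (A1) and (A2).

Let $\iota=\max_{\mu\ne\mu'}|x^\mu\cdot x^{\mu'}|/N_0$ be the largest overlap between inputs. We say that a statement holds \emph{in the ordered limit} if, for every $\delta>0$, there is $\psi_0$, and for every $\psi\ge\psi_0$ there is $\vartheta>0$, with the following property. Whenever
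\begin{equation}\label{limit}
\psi\le P/N_0\le2\psi,\qquad\max\{1/N_1,\;N_1/P,\;\iota\}\le\vartheta,
\end{equation}
the statement holds with probability at least $1-\delta$, and each $o(1)$ in it is at most $\delta$ in absolute value. This covers large fixed widths, as well as the proportional limit at large load $P/N_1$. The sizes in Ref.~\cite{Ciceri}, $(N_1,N_0,P)=(20,784,8192)$, are ordered in the same way. Unless stated otherwise, positive constants $c,C$ depend only on $\sigma,\gamma,c_0,a_0,\eta$.

\emph{Collective inversion of the features---}Let $f^*=X\theta^*$ be the logistic regression fit, that is, the minimizer of $L$ on $V$. Put $r^*=r(f^*)$ and $H=|r^*|(1-|r^*|)\in\mathbb R^P$, and define
\begin{gather}
\epsilon=\frac{\nu_1N_0}{P},\quad B=\frac{|\theta^*|^2}{\kappa^2},\quad\rho=\|r^*\|^2,\quad\chi=\nu_0\|H\|_1,\nonumber\\
a_1=\frac{(B\rho\epsilon)^{1/4}}{\chi^{1/2}},\quad t_1=\frac{\chi}{\rho\epsilon},\quad D_1=\frac{2\ip{y}{f^*}}{a_1}.\label{scales}
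\end{gather}
The quantities $B,\rho,\chi$ and $\ip{y}{f^*}$ lie between positive constants. Hence $t_1$ is of order $P/N_0$ and $D_1$ is of order $(P/N_0)^{1/4}$.

The limiting curve $\mathcal M$ is defined by
\begin{equation}\label{abel}
\begin{gathered}
M^2\,\frac{dM}{ds}=1-sM,\qquad M(0)=0,\\
\mathcal M\Big(\int_0^sM\Big)=M(s).
\end{gathered}
\end{equation}
It rises from $0$ to a unique maximum at a point $\hat t_*$, and then decreases to $0$. Numerically, $\hat t_*\approx0.84$ and $\mathcal M(\hat t_*)\approx1.125$.

\begin{theorem}\label{main}
There is $a_c=a_c(\sigma,\gamma,c_0)>0$ with the following property. Fix $a_0\in(0,a_c]$ and $\eta\in(0,c_0/4]$, and assume (A1)--(A3). Then, in the ordered limit:

(i) $t_\eta<\infty$, $D(0)=o(1)$, $D(t_\eta)\le C$, and
\[
\sup_{t\le t_\eta}\big|D(t)/D_1-\mathcal M(t/t_1)\big|=o(1).
\]

(ii) Every maximizer $t_*$ of $D$ on $[0,t_\eta]$ satisfies
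\[
t_*/t_1=\hat t_*+o(1),\qquad\|f(t_*)-f^*\|_1\le C\epsilon^{1/4}.
\]

(iii) For any given $\varphi$ with $\|\varphi\|_\infty\le2$, uniformly in $t\le t_\eta$,
\begin{gather*}
\big|a_1\Phi^*\varphi-\mathcal M(t/t_1)\ip{\varphi}{f^*}\,e\big|=o(1),\\
a_1/|v(t)|=\mathcal M(t/t_1)+o(1).
\end{gather*}
\end{theorem}

Part (ii) identifies the stragglers. Let $\pi(\lambda)$ be the fraction of examples with $|f^*_\mu|\le\lambda$. By Markov's inequality, for every $\lambda>0$, the network at $t_*$ and logistic regression disagree on at most a fraction
\begin{equation}
\pi(\lambda)+C\epsilon^{1/4}/\lambda
\end{equation}
of the training set. Suppose that $\pi(\lambda)\to0$ uniformly as $\lambda\to0$, so that examples do not accumulate on the decision boundary. Then the training error at the inversion is asymptotically that of logistic regression, and the stragglers are its errors up to $o(P)$ examples. The fit $f^*$ involves neither $N_1$, $\sigma$, $\gamma$ nor the initial weights, which accounts for the universality.

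Part (iii) with $\varphi=1\pm y$ gives the motion of each class centre when the classes are balanced. Section~S3 of the SM shows that the same law holds after the features are projected on the unit sphere, as in Ref.~\cite{Ciceri}. For centred inputs, the radii of both projected manifolds are then smallest at the rescaled time $\hat t_*$.

The next statement concerns the two control experiments of Ref.~\cite{Ciceri}.

\begin{theorem}\label{controls}
Assume (A1) and (A3), with $a_0$ and $\eta$ as in Theorem~\ref{main}. In the ordered limit:

(i) If $\|\Pi y\|^2\le N_0/(c_0P)$, then $D(t)\le C$ for all $t\le\min\{t_\eta,t_{\max}\}$. Here $t_{\max}$ is any prescribed finite function of $\psi$, and $C$ does not depend on it.

(ii) If (A2b) holds and some $g_0\in V$ has $\|g_0\|\le C_0$ and $L(g_0)\le\eta/4$, then $t_\eta\le C$ and $D(t)\le C$ for all $t\le t_\eta$. Here $C$ also depends on the fixed constant $C_0$.
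\end{theorem}

Independent uniform labels have $\E\|\Pi y\|^2=N_0/P$ and fall under (i) with high probability. Removing the errors of $f^*$ leads to (ii), with $g_0$ a large multiple of $f^*$, provided that the pruned set satisfies (A1) and (A2b) and has few examples near the boundary.

\emph{Microscopic dynamics of the weights---}Both theorems rest on a description of the weights. Let $G=XX^T/P$ and $\Lambda=\kappa^2G+\epsilon I$. The \emph{reduced dynamics} of a scalar $a$ and a vector $m\in\mathbb R^P$ is
\begin{equation}\label{reduced}
\dot m=a\,\Lambda\,r(am),\qquad\dot a=\gamma\ip{r(am)}{m},
\end{equation}
with $a(0)=a_0$ and $m(0)=m_0=\Phi(0)e$. Set
\[
u=\int_0^ta\,r(am)\,dt',\quad
\tilde w_i=w_i(0)+\frac{e_i}{P}X^T[\sigma'(Xw_i(0))\,u].
\]

\begin{theorem}\label{reduction}
Assume (A1), (A3) and Eq.~\eqref{limit}, with $\psi$ and $t_{\max}$ fixed. Let $\varphi$ be deterministic with $\|\varphi\|_\infty\le2$. As $\vartheta\to0$, the supremum over $t\le t_{\max}$ of
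\[
|v-ae|+|w-\tilde w|+\|f-am\|_1+\big|\Phi^*\varphi-\ip{\varphi}{m}e\big|
\]
tends to zero in probability, uniformly in $X,y,e,\varphi$.
\end{theorem}

Thus $D^2\simeq4\ip{y}{f}^2/a^2$, the dynamical version of the term found in Ref.~\cite{Corti}. The mechanism of the inversion can be read from the nonlinear component $z=\Pi^\perp m$. Initially $z$ is noise of norm close to $\sqrt{\nu_0}$, and under the assumptions of Theorem~\ref{main} a conservation law keeps this norm nearly constant. For the reduced dynamics, therefore,
\begin{equation}
D\simeq2\sqrt{\nu_0}\;\frac{|\ip{y}{f}|}{\|\Pi^\perp f\|}.
\end{equation}
The classes are farthest apart when the output is closest to a linear function.

Once the linear fit has been learned, the cheapest way to lower the loss is to remove the noise $az$ from the output. The readout shrinks, and the features must separate further to preserve the fit. Meanwhile $z$ slowly turns towards the residual $r^*$. When its alignment with $r^*$ outweighs the cost of the noise, the readout grows again and the classes approach. These two effects are the terms $1$ and $-sM$ in Eq.~\eqref{abel}. They balance when $a$ is of order $\epsilon^{1/4}$, so at the peak the output is almost linear.

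\emph{Discussion and conclusions---}In the regime studied here, the fraction of stragglers is a classical measure of task difficulty: the training error of logistic regression. Feature learning also continues while the predictor is almost at rest. Over a time of order $P/N_0$ the output stays within $O(\epsilon^{1/4})$ of $f^*$, while $D$ changes by a diverging amount. This is a dynamical instance of the conclusion of Ref.~\cite{Corti} that internal observables can register learning which the predictor hides.

The equilibrium theory gives the same exponent, by the following formal calculation, which is not part of our theorems. For the square loss at temperature $T$ and large load, $\bar Q$ minimizes $\ip{y}{(T+QK)^{-1}y}+P^{-1}\mathrm{tr}\log(T+QK)$. For our inputs $K\simeq\kappa^2XX^T/N_0+\nu_0I$. When $N_0/P\ll Q\ll1$, the part that depends on $Q$ is
\[
\frac{B'N_0}{PQ}+\nu_0Q\,\frac{T-\rho'}{T^2},
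\]
where $B'$ and $\rho'$ are the analogues of $B$ and $\rho$ for linear least squares. For $T>\rho'$ this gives $D^2\propto\sqrt{P/N_0}\,\sqrt{T-\rho'}/T$, with a peak at $T=2\rho'$.

The theorems have definite limits. The order of limits matters, and the proof gives no practical bound on $\vartheta$. Theorem~\ref{controls} excludes a diverging peak but does not prove monotonicity. Image data are neither well conditioned nor nearly orthogonal, so for them the identification of the stragglers is a prediction that remains to be tested. Depth, adaptive optimizers, and ReLU or linear activations, for which Ref.~\cite{Ciceri} also reports an inversion, are not covered.

\clearpage
\onecolumngrid
\begin{center}\textbf{\large Supplemental Material}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

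\section{Derivation of the reduced dynamics}

The loss is convex with gradient $-r$. The map $r$ acts entrywise, is bounded by $1$, has slope at most $1/4$ in absolute value, and satisfies $r(0)=y/2$. Consequently
\begin{equation}\label{smooth}
0\le L(f+\varphi)-L(f)+\ip{r(f)}{\varphi}\le\tfrac18\|\varphi\|^2,\qquad|L(f+\varphi)-L(f)|\le\|\varphi\|_1,
\end{equation}
and $\|r(f+\varphi)-r(f)\|^2\le\|\varphi\|_1$. By (A1), $\|X\theta\|\le C|\theta|$ and $|P^{-1}X^T\varphi|\le C\|\varphi\|$. By (A3) and Cauchy--Schwarz, $\sum_ie_i^4\le C/N_1$ and $\sum_i|e_i|^3\le C/\sqrt{N_1}$.

We use Gaussian concentration~\cite{Pisier} in the following form. For a locally Lipschitz function $F$ of $w(0)$ and $k\ge1$,
\begin{equation}\label{conc}
\|F-\E F\|_{L^k}\le C_kN_0^{-1/2}\,\big\||\nabla F|\big\|_{L^k}.
\end{equation}
If $F$ is $1$-Lipschitz, then also $\mathbb P(|F-\E F|>x)\le2e^{-cN_0x^2}$. At fixed $\psi$, the limit $\vartheta\to0$ forces $N_0\to\infty$ and $N_1/N_0\to0$.

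\subsection{The initial condition}

Define
\[
\sigma_i=\sigma(Xw_i(0)),\qquad\Sigma_i=\mathrm{diag}\,\sigma'(Xw_i(0)),\qquad\Gamma_i=\Sigma_iG\Sigma_i,\qquad\xi=\sum_ie_i\,[\sigma_i-\kappa Xw_i(0)].
\]
The $\sigma_i$ are independent and centred, $\|\Gamma_i\|_{\rm op}\le C$, and $\Pi^\perp m_0=\Pi^\perp\xi$.

We first need the familiar linearization of kernel matrices in high dimension~\cite{kernels}. Let $\mathcal C=XX^T/N_0$. For $k\ge3$,
\[
\sum_{\mu'\ne\mu}|\mathcal C_{\mu\mu'}|^k\le\iota\,(\mathcal C^2)_{\mu\mu}\le\iota\|\mathcal C\|_{\rm op}\le C\psi\iota .
\]
So the entrywise $k$th power of $\mathcal C$ is within $C\psi\iota$ of $I$ in operator norm. Since $\sigma$ is odd, the Hermite expansion of $\sigma(h)-\kappa h$ contains only degrees $k\ge3$, and that of $\sigma'-\kappa$ only degrees $k\ge2$. Mehler's formula gives, in operator norm,
\begin{equation}\label{mehler}
\E\,\xi\xi^T=\nu_0I+O(\psi\iota),\qquad\E\,\Gamma_i=\Lambda+O(\iota).
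\end{equation}

\begin{lemma}\label{init}
Fix $\psi$. With probability tending to one as $\vartheta\to0$, we have $\|m_0\|\le\|\Phi(0)\|_{\rm op}\le C$ and $|\ip{y}{m_0}|\le\epsilon$. Under (A2) we also have
\[
|\ip{r^*}{m_0}|\le\epsilon,\qquad\|\xi\|_4\le C,\qquad\|\Pi\xi\|+\|\Pi(H\xi)\|\le C\epsilon^{1/2},\qquad\big|\|\xi\|^2-\nu_0\big|+|\ip{\xi}{H\xi}-\chi|\le\epsilon .
\]
The constant $C$ does not depend on $\psi$ or $a_0$.
\end{lemma}

\begin{proof}
For a unit vector $v$, the map $w(0)\mapsto\Phi(0)v$ is $C$-Lipschitz and $\E\|\Phi(0)v\|^2=\E\sigma(h)^2$. The tail bound and a $1/2$-net of the sphere with at most $5^{N_1}$ points give $\|\Phi(0)\|_{\rm op}\le C$.

The quantities $\ip{y}{m_0}$, $\ip{r^*}{m_0}$, $\|\xi\|$, $\|H^{1/2}\xi\|$, $\|\Pi\xi\|$ and $\|\Pi(H\xi)\|$ are $C$-Lipschitz in $w(0)$, so their variances tend to zero. The first two are centred. By Eq.~\eqref{mehler}, the second moments of the next two are $\nu_0+O(\psi\iota)$ and $\chi+O(\psi\iota)$. Those of the last two are at most $CN_0/P$, because $\Pi$ has rank $N_0$.

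Finally, each $\xi_\mu$ is a sum of independent centred terms, so $\E\xi_\mu^4\le C$. Since $\|\cdot\|_4\le P^{1/4}\|\cdot\|$, the variance of $\|\xi\|_4$ is at most $CP^{1/2}/N_0\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{reduction}}

In this subsection constants may depend on $\psi$ and $t_{\max}$. We write $O_*(x)$ for a random quantity whose norm is at most $C_kx$ in every $L^k$, uniformly in $t\le t_{\max}$ and in the neuron indices. Let $\mathcal E$ be the event $\|\Phi(0)\|_{\rm op}\le C$ of Lemma~\ref{init}. We will show that $(ae,\tilde w)$ solves Eq.~\eqref{flow} up to a small defect.

\emph{Truncation.} The reduced dynamics satisfies $\dot a^2/\gamma+\ip{\dot m}{\Lambda^{-1}\dot m}=-\dot L$. On $\mathcal E$ it therefore stays in a fixed ball up to time $t_{\max}$. In Eq.~\eqref{reduced} and in the definition of $u$, replace $r(am)$ by
\[
\bar r=\phi(a^2+\|m\|^2)\,r(am),
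\]
where $0\le\phi\le1$ is smooth, compactly supported, and equal to $1$ on that ball. This changes nothing on $\mathcal E$, and makes the vector field globally Lipschitz. Now $\bar r(t)$ and $u(t)$ are $C$-Lipschitz functions of $m_0$, their entries are bounded by $C$, and $m=m_0+\Lambda u$.

\emph{Leaving out one neuron.} Let $u^{(j)}$ and $\bar r^{(j)}$ be computed from the initial condition $m_0-e_j\sigma_j$. They are independent of $w_j(0)$, and they differ from $u$ and $\bar r$ by $O_*(|e_j|)$. Put $\hat\Gamma_i=\Gamma_i-\E\Gamma_i$. For $i\ne j$, averaging over $w_j(0)$ gives $\E\ip{\hat\Gamma_iu^{(j)}}{\hat\Gamma_ju^{(j)}}=0$. Hence $|\E\ip{\hat\Gamma_iu}{\hat\Gamma_ju}|\le C|e_j|$. Summing over $i,j$ and using Eq.~\eqref{mehler},
\begin{equation}\label{R1}
\E\Big\|\sum_ie_i^2\,\Gamma_iu-\Lambda u\Big\|^2\le C(N_1^{-1/2}+\iota^2).
\end{equation}
For fixed vectors $\varphi,u$ with bounded entries, $\ip{\varphi}{\Gamma_iu}=\ip{\Sigma_i\varphi}{G\Sigma_iu}$ is $C$-Lipschitz in $w_i(0)$. Leaving out neuron $i$ and applying Eq.~\eqref{conc} therefore gives
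\begin{equation}\label{R2}
\ip{\varphi}{\Gamma_iu}=\ip{\varphi}{\Lambda u}+O_*(|e_i|+N_0^{-1/2}+\iota),
\end{equation}
both for deterministic $\varphi$ and for $\varphi=\bar r$.

\emph{Leaving out two neurons.} For the same two choices of $\varphi$ we claim that
\begin{equation}\label{R3}
\E\big|\Phi(0)^*\varphi-\ip{\varphi}{m_0}e\big|^2\le C(N_1/N_0+1/N_1).
\end{equation}
The vector on the left is the component of $\Phi(0)^*\varphi$ orthogonal to $e$. For deterministic $\varphi$ the claim follows from $\ip{\varphi}{\sigma_i}=O_*(N_0^{-1/2})$.

For $\varphi=\bar r$, fix $i\ne j$ and put $\zeta=e_i\sigma_i+e_j\sigma_j$ and $e_{ij}^2=e_i^2+e_j^2$. Condition on the other neurons, which fixes $n=m_0-\zeta$. Linearize the truncated flow around the trajectory started at $n$, and let $(\delta a,\delta m)$ be the solution with initial value $(0,\zeta)$. It is the image of $\zeta$ under a linear map of norm at most $C$ that depends only on $n$. So $\delta a$ and each $\delta m_\mu$ are centred functions of $(w_i(0),w_j(0))$, with Lipschitz constants $Ce_{ij}$ and $C\sqrt P\,e_{ij}$. By Eq.~\eqref{conc},
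\[
\delta a=O_*(e_{ij}N_0^{-1/2}),\qquad\|\delta m\|_4=O_*(e_{ij}).
\]

At any point and for any increment, the first-order Taylor remainders of $\bar r$ and of the truncated vector field are at most
\[
C\big(\|\delta m\|_4^2+P^{1/2}\delta a^2\big).
\]
For increments of norm at least $1$ this follows from the Lipschitz bound. For smaller increments only bounded $(a,m)$ matter. The remainder is then at most $C(\delta a^2+\|\delta m\|^2+\|a\,\delta m+m\,\delta a\|_4^2)$, because $r''$ is bounded, and $\|m\|_4\le P^{1/4}\|m\|$.

The trajectory started at $n$, plus $(\delta a,\delta m)$, thus solves the truncated equation with defect $O_*(e_{ij}^2)$. Gr\"onwall's inequality yields
\[
\bar r(t;m_0)=\bar r(t;n)+J\zeta+O_*(e_{ij}^2),
\]
where $J$ depends only on $t$ and $n$, and $\|J\|_{\rm op}\le C$. Let $b_i=\ip{\bar r}{\sigma_i}$. By Eq.~\eqref{conc}, the terms $\ip{\bar r(t;n)}{\sigma_i}$ and $\ip{J\sigma_j}{\sigma_i}$ are $O_*(N_0^{-1/2})$, and $\ip{J\sigma_i}{\sigma_i}$ is within $O_*(N_0^{-1/2})$ of its conditional mean $k_{ij}$. This mean is the same for $\sigma_j$ as for $\sigma_i$. Hence
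\[
b_l=e_l\,k_{ij}+O_*(N_0^{-1/2}+e_{ij}^2),\qquad l\in\{i,j\},
\]
and $k_{ij}$ cancels in $e_jb_i-e_ib_j$. Lagrange's identity gives
\[
\E|b-(e\cdot b)e|^2=\sum_{i<j}\E(e_jb_i-e_ib_j)^2\le C\sum_{i<j}e_{ij}^2\,(N_0^{-1}+e_{ij}^4).
\]
By (A3), this proves Eq.~\eqref{R3}.

\emph{The defect.} Let $\tilde\Phi$ and $\tilde f$ be the features and outputs at the weights $(ae,\tilde w)$. Since $X\tilde w_i=Xw_i(0)+e_iG\Sigma_iu$, Taylor's formula gives
\[
\big\|\sigma(X\tilde w_i)-\sigma_i-e_i\Gamma_iu\big\|_1\le Ce_i^2 .
\]
With Eqs.~\eqref{R1}--\eqref{R3} and $m=m_0+\Lambda u$, we obtain
\begin{equation}\label{approx}
\|\tilde f-am\|_1\to0,\qquad\big|\tilde\Phi^*\varphi-\ip{\varphi}{m}e\big|\to0
\end{equation}
in probability at each $t$, for deterministic $\varphi$ and for $\varphi=\bar r$. On $\mathcal E$ these quantities are $C$-Lipschitz in $t$, so the convergence is uniform on $[0,t_{\max}]$. It follows that $\|r(\tilde f)-\bar r\|\to0$ uniformly as well.

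We have $\|\Phi(w)-\Phi(w')\|_{\rm op}\le C|w-w'|$, so $\|\tilde\Phi\|_{\rm op}\le C$ on $\mathcal E$. The defect in the equation for $v$ is then
\[
\gamma\big|\tilde\Phi^*r(\tilde f)-\ip{\bar r}{m}e\big|\le C\|r(\tilde f)-\bar r\|+\gamma\big|\tilde\Phi^*\bar r-\ip{\bar r}{m}e\big|\to0 .
\]
The defect in the equation for $w_i$ is
\[
|ae_i|\,\Big|P^{-1}X^T\big[\sigma'(X\tilde w_i)\,r(\tilde f)-\Sigma_i\bar r\big]\Big|\le C|e_i|\big(|e_i|+\|r(\tilde f)-\bar r\|\big),
\]
and the sum of its squares over $i$ tends to zero.

\emph{Stability.} The true flow satisfies $|\dot v|^2/\gamma+|\dot w|^2=-\dot L$. On $\mathcal E$, both trajectories therefore stay in a set $\{|v|\le C,\ |w-w(0)|\le C\}$. On this set $\|\Phi\|_{\rm op}\le C$, so $f$, $r$, $\Phi^*r$ and $\Phi^*\varphi$ are $C$-Lipschitz in $(v,w)$. Because $\|r\|_\infty\le1$, the right-hand side of the equation for $w_i$ varies between two points by at most
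\[
C\big(|v_i-v_i'|+|v_i'|\,|w_i-w_i'|+|v_i'|\,\|r-r'\|\big).
\]
Summing squares shows that the whole vector field is $C$-Lipschitz. Gr\"onwall's inequality gives $|v-ae|+|w-\tilde w|\to0$ uniformly in $t$, and Eq.~\eqref{approx} completes the proof. \qed

\section{Derivation of the inversion curve}

Until the last subsection, $f=am$, $r=r(f)$ and $L=L(f)$ refer to the reduced dynamics, started from any $m_0$ that satisfies Lemma~\ref{init}. The argument is deterministic. We take $\epsilon$ small, and $o(1)$ refers to $\epsilon\to0$.

\subsection{Preliminaries}

\emph{Logistic regression.} By (A2a), $L(g)\ge c_0\|g\|$ and $\|g\|_1\ge c_0\|g\|$ on $V$. So $f^*$ exists, is unique by strict convexity, and satisfies $\|f^*\|\le C$ and $\Pi r^*=0$. Let $L^*=L(f^*)$. Equation~\eqref{smooth} at the origin gives $L^*\le L(2\Pi y)\le\log2-c_0^2/2$, and hence $\ip{y}{f^*}\ge c_0^2$. It also gives
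\begin{equation}\label{Lstar}
L^*\ge\max\{c_0\|f^*\|,\ \log2-\|f^*\|/2\}\ge0.46\,c_0\ge\tfrac32\eta+c .
\end{equation}
By Chebyshev's inequality for $f^*$, for each $\delta>0$ we have $H_\mu\ge c(\delta)$ outside a fraction $\delta$ of the indices. Since $|r^*_\mu|\ge H_\mu$, the quantities $\rho$ and $\chi$, like $B$ and $\ip{y}{f^*}$, lie between positive constants.

\emph{The limiting curve.} For $Y=M^3$, Eq.~\eqref{abel} means
\begin{equation}\label{Y}
dY/ds=3(1-sY^{1/3}),\qquad Y(0)=0 .
\end{equation}
The right-hand side is continuous and nonincreasing in $Y$. There is thus a unique solution, and $0<Y\le3s$ for $s>0$. At any critical point $d^2Y/ds^2=-3M<0$, so there is at most one. There is one, at some $s_*$, since otherwise $M$ would increase and $sM$ would exceed $1$. Beyond $s_*$, $M$ decreases and $M>1/s$. Its limit is $0$, because a positive limit would force $dY/ds\to-\infty$. As $\int_0^\infty M=\infty$, the function $\mathcal M$ is defined and uniformly continuous on $[0,\infty)$, and has the shape stated in the main text.

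\emph{Exact identities.} Let $A$ be the restriction of $\Lambda$ to $V$. Its spectrum lies in $[c,C]$. Put
\[
p=\Pi m,\qquad z=\Pi^\perp m,\qquad\omega^2=\ip{p}{A^{-1}p},\qquad U=\omega^2-a^2/\gamma .
\]
Then $\dot p=aA\Pi r$ and $\dot z=\epsilon a\Pi^\perp r$. Differentiation gives
\begin{equation}\label{ident}
\dot L=-a^2\ip{r}{\Lambda r}-\gamma\ip{r}{m}^2,\qquad\dot U=-2a\ip{r}{z},\qquad\|z\|^2+\epsilon U=\text{const}.
\end{equation}
The last relation is the balance law of two-layer linear networks~\cite{Saxe}.

\subsection{Bounds that hold for all labels}

\begin{lemma}\label{global}
For any labels, as long as $L\ge\eta/2$,
\[
a^4\le C/\epsilon,\qquad\|z\|^2+\epsilon\omega^2\le C,\qquad-\dot L\ge c\,\epsilon a^2 .
\]
\end{lemma}

\begin{proof}
For $x\in\mathbb R$ and $q=1/(1+e^x)$,
\[
\log(1+e^{-x})+xq=-q\log q-(1-q)\log(1-q)\le2\sqrt q .
\]
Averaging over $x=y_\mu f_\mu$ gives $L+\ip{r}{f}\le2\|r\|^{1/2}$. So $\|r\|\ge c$ whenever $\ip{r}{f}\ge-\eta/4$, and in that case $-\dot L\ge c\epsilon a^2$.

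Now $d(a^4)/dt=4\gamma a^2\ip{r}{f}$ and $\ip{r}{f}\le1$. When this derivative is positive, it is therefore at most $-C\dot L/\epsilon$. The initial loss is bounded, so $a^4\le C/\epsilon$. The conservation law gives the second bound. In the remaining case $\ip{r}{f}<-\eta/4$, we have $-\dot L\ge\gamma\ip{r}{m}^2\ge c/a^2\ge c\epsilon a^2$.
\end{proof}

\subsection{Leaving the initial condition}

While $a>0$ we use the time $\tau=\int_0^ta\,dt'$, and denote $d/d\tau$ by a prime. Then
\[
m'=\Lambda r,\qquad(a^2)'=2\gamma\ip{r}{m},\qquad(a^3)'=3\gamma\ip{r}{f},\qquad U'=-2\ip{r}{z}.
\]
The next lemma is the only place where $a_0$ must be small.

\begin{lemma}\label{escape}
Assume (A2b). There is $a_c(\sigma,\gamma,c_0)>0$ such that, for fixed $a_0\le a_c$ and small $\epsilon$, we have $a(1+\|m\|)\ge c$ at all times.
\end{lemma}

\begin{proof}
For $\tau\le1$ we have $\|m\|\le C_1$, $|(a^2)'|\le2\gamma C_1$ and $\|r-y/2\|\le C_1a/4$, with $C_1$ independent of $a_0$. Since $\ip{y}{\Lambda y}\ge\kappa^2c_0^3$,
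\[
\ip{y}{m}'\ge\tfrac12\kappa^2c_0^3-\tfrac14\|\Lambda\|_{\rm op}C_1a,\qquad a^2\le a_0^2+2\gamma C_1\tau .
\]
So there are $\beta>0$ and $\tau_0\in(0,1]$, the same for all small $a_0$, such that $\ip{y}{m}'\ge\beta$ for $\tau\le\tau_0$. On this interval,
\begin{equation}\label{esc}
(a^2)'\ge\gamma\big(\beta\tau-\epsilon-C_1^2a/2\big).
\end{equation}
Up to $\tau_-=a_0^2/(4\gamma C_1)$ we have $a^2\ge a_0^2/2$. Afterwards, if $\epsilon\le\beta\tau_-/2$, Eq.~\eqref{esc} shows that $a$ increases whenever $a<\beta\tau_-/C_1^2$. Thus $a\ge c$ until $\tau_0$, which is reached in finite time.

If $a\le2a_0$ held on all of $[0,\tau_0]$, integrating Eq.~\eqref{esc} would give $4a_0^2\ge\gamma\tau_0(\beta\tau_0/2-\epsilon-C_1^2a_0)$. We choose $a_c$ so that this fails for $a_0\le a_c$ and small $\epsilon$. Then $a$ exceeds $2a_0$ somewhere on $[0,\tau_0]$. By convexity and the monotonicity of the loss,
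\[
(a^3)'=3\gamma\ip{r}{f}\le3\gamma(\log2-L)\le3\gamma\big(\log2-L|_{\tau_0}\big)\qquad\text{on }[0,\tau_0].
\]
Hence $\log2-L\ge7a_0^3/(3\gamma\tau_0)$ at $\tau_0$ and at all later times. By Eq.~\eqref{smooth}, $|a|\,\|m\|\ge\ip{y}{f}\ge2(\log2-L)\ge c$ from then on. In particular $a$ stays positive.
\end{proof}

Since $\|m\|\le C(1+\tau)$, every value of $\tau$ is reached in finite time. We record two consequences.

First, (A2a) gives $c_0\|ap\|\le L(ap)\le L(f)+a\|z\|$. With Lemmas~\ref{global} and~\ref{escape}, as long as $L\ge\eta/2$,
\begin{equation}\label{aomega}
1/a\le C(1+\omega),\qquad\omega\le C(1+1/a).
\end{equation}

Second, for any $g\in V$, convexity gives
\[
\Big[\ip{g}{A^{-1}p}-\frac{a^3}{3\gamma}\Big]'=\ip{r}{g-f}\ge L-L(g).
\]
Integrating, and using $a>0$ and the monotonicity of $L$, we find
\begin{equation}\label{convex}
\tau\,[L-L(g)]\le C(1+\|g\|)(1+\omega).
\end{equation}
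This inequality does not use (A2a).

\subsection{The output stays close to logistic regression}

Put $\tau_1=a_1t_1$, which is of order $\epsilon^{-3/4}$. Let $E=L-L^*$, and write $\Delta=f-f^*=q+az$ with $q\in V$.

\begin{lemma}\label{plateau}
Fix $S\ge1$. For small $\epsilon$ and $1\le\tau\le S\tau_1$, with constants depending on $S$,
\[
\omega\le C\tau^{1/3},\qquad\|\Delta\|+a\le C\tau^{-1/3},\qquad-o(1)\le E\le C\tau^{-2/3}.
\]
\end{lemma}

\begin{proof}
For $0\le\tau\le S\tau_1$, Lemma~\ref{init} and $z'=\epsilon\Pi^\perp r$ give
\begin{equation}\label{zxi}
\|z-\xi\|\le C\epsilon^{1/2}+\epsilon\tau\le C\epsilon^{1/4},\qquad|\ip{r^*}{z}|\le\epsilon(1+\tau).
\end{equation}
In particular $\|z\|^2=\nu_0+o(1)$ and $a\le C\|\Delta\|$.

We first show that $\Delta$ is spread over many examples. H\"older's inequality gives
\[
a\|z\|^2=\ip{\Delta}{z}\le\|\Delta\|_{4/3}\|\xi\|_4+o(1)\|\Delta\|\le C(\|\Delta\|_1\|\Delta\|)^{1/2}+o(1)\|\Delta\| .
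\]
Also $c_0\|q\|\le\|q\|_1\le\|\Delta\|_1+Ca$. Inserting both bounds in $\|\Delta\|\le\|q\|+Ca$ yields $\|\Delta\|_1\ge c\|\Delta\|$. By the Paley--Zygmund inequality, $|\Delta_\mu|\ge c\|\Delta\|$ on a fraction at least $c$ of the indices. On at least half of these, $H_\mu$ is bounded below by a positive constant.

The function $\ell(x)=\log(1+e^{-x})$ satisfies $|\ell'''|\le\ell''$, so $\ell''(x+h)\ge\ell''(x)e^{-|h|}$, as used in Ref.~\cite{Bach}. Integrating twice, and using $e^{-|h|}-1+|h|\ge\frac13\min\{h^2,|h|\}$, we get
\[
E+a\ip{r^*}{z}=L-L^*+\ip{r^*}{\Delta}\ge\tfrac13\ip{H}{\min\{\Delta^2,|\Delta|\}}\ge c\min\{\|\Delta\|^2,\|\Delta\|\}.
\]
Here $E\le C$ and $a|\ip{r^*}{z}|\le C\epsilon(1+\tau)\|\Delta\|=o(1)\|\Delta\|$. This gives first $\|\Delta\|\le C$, hence $a\le C$ and $E\ge-o(1)$, and then
\begin{equation}\label{Delta}
\|\Delta\|\le C\big(\sqrt{E_+}+\epsilon(1+\tau)\big).
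\end{equation}

Let $\Omega(\tau)=1+\max_{[0,\tau]}\omega$. Equation~\eqref{convex} with $g=f^*$ gives $E\le C\Omega/\tau$. Therefore
\[
|U'|\le2|\ip{r^*}{z}|+C\|\Delta\|\le C\big(\sqrt{\Omega/\tau}+\epsilon(1+\tau)\big).
\]
Integrating, $\Omega^2\le C(1+\sqrt{\Omega\tau}+\epsilon\tau^2)$ for $\tau\ge1$. In our range $\epsilon\tau^{4/3}\le C$, so $\Omega\le C\tau^{1/3}$. The remaining bounds follow from $E\le C\Omega/\tau$ and Eq.~\eqref{Delta}.
\end{proof}

\subsection{The limiting equation}

Let $s=\tau/\tau_1$ range over $[s_0,S]$, with $s_0>0$ fixed. By Lemma~\ref{plateau}, $\|\Delta\|=O(\epsilon^{1/4})$. Since $ap=f^*+q$ and $\ip{f^*}{A^{-1}f^*}=B+O(\epsilon)$, we have $a\omega=\sqrt B+o(1)$. The upper bounds on $a$ and $\omega$ then show that $a$ and $1/\omega$ are both of exact order $\epsilon^{1/4}$.

We compute $\ip{r}{z}$ in two parts. The first is
\[
\ip{r^*}{z}=\ip{r^*}{m_0}+\epsilon\int_0^\tau\ip{r^*}{r}=\rho\,\epsilon\tau+O(\epsilon\tau^{2/3})=\rho\,\epsilon\tau+O(\epsilon^{1/2}).
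\]
For the second, $|r-r^*+H\Delta|\le C\min\{\Delta^2,|\Delta|\}\le C|\Delta|^{3/2}$ entrywise, and $\ip{|\Delta|^{3/2}}{|\xi|}\le\|\Delta\|^{3/2}\|\xi\|_4$. With Eq.~\eqref{zxi} and Lemma~\ref{init},
\begin{align*}
\ip{r-r^*}{z}&=-\ip{H\Delta}{\xi}+O(\epsilon^{3/8})\\
&=-\ip{q}{\Pi(H\xi)}-a\ip{z}{H\xi}+O(\epsilon^{3/8})=-\chi a+O(\epsilon^{3/8}).
\end{align*}
Hence
\begin{equation}\label{balance}
U'=2(\chi a-\rho\,\epsilon\tau)+O(\epsilon^{3/8}).
\end{equation}

The scales in Eq.~\eqref{scales} satisfy $\rho\epsilon\tau_1=\chi a_1$ and $\chi a_1^3\tau_1=B$. Put $M_\epsilon=a_1\sqrt{U/B}$, so that $a_1/a=M_\epsilon+o(1)$. Equation~\eqref{balance} becomes $M_\epsilon\,dM_\epsilon/ds=1/M_\epsilon-s+o(1)$. Thus $Y_\epsilon=M_\epsilon^3$ solves the differential equation in Eq.~\eqref{Y} on $[s_0,S]$, up to a uniform error $o(1)$. Its right-hand side is nonincreasing in $Y$, so
\[
\sup_{[s_0,S]}|Y_\epsilon-Y|\le|Y_\epsilon(s_0)-Y(s_0)|+o(1)\le Cs_0+o(1).
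\]
By Lemma~\ref{plateau}, the last constant does not depend on $s_0$.

On $[s_0,S]$ we have $a_1m=(a_1/a)(f^*+\Delta)$. On $[0,s_0]$, Lemma~\ref{plateau} and Eq.~\eqref{aomega} bound $a_1/a$ and $a_1\|m\|$ by $Cs_0^{1/3}+o(1)$, and $M\le(3s_0)^{1/3}$. Letting $\epsilon\to0$ and then $s_0\to0$, we obtain $a_1/a\to M(s)$ and $\|a_1m-M(s)f^*\|\to0$, uniformly on $[0,S]$. Moreover
\[
t/t_1=\int_0^s(a_1/a)\,ds'=\int_0^sM+o(1).
\]
We conclude that
\begin{equation}\label{scaling}
\big|a_1/a-\mathcal M(t/t_1)\big|+\big\|a_1m-\mathcal M(t/t_1)f^*\big\|=o(1),
\end{equation}
uniformly for $\tau\le S\tau_1$.

\subsection{There is no later peak}

We extend Eq.~\eqref{scaling} to all times with $L\ge\eta/2$. In this subsection constants do not depend on $S$, and $o(1)$ is taken at fixed $S$.

Lemma~\ref{plateau} with $S=1$ gives $E\le C\epsilon^{1/2}$ at $\tau_1$. By Eq.~\eqref{ident}, $E'\le-\epsilon a\|r\|^2$, and $\|r\|^2=\rho+o(1)$ for $1\le s\le S$. Since $M$ is bounded, for large $S$ and all $\tau\ge S\tau_1$,
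\[
E\le C\epsilon^{1/2}-(\chi+o(1))\,a_1^2\int_1^S\frac{ds}{M}\le-cS\epsilon^{1/2}.
\]
The linear part of the output cannot do better than logistic regression. By Eq.~\eqref{smooth},
\[
L^*\le L(f-az)\le L+a\ip{r}{z}+\tfrac18a^2\|z\|^2 .
\]
It follows that
\[
\dot U=-2a\ip{r}{z}\le-cS\epsilon^{1/2}+Ca^2 .
\]

By Eq.~\eqref{aomega}, $a\le C/\omega$ once $\omega$ exceeds a constant. Also $\omega^2\ge U$. Thus $\dot U<0$ whenever $U\ge C_2\epsilon^{-1/2}/S$, for a suitable constant $C_2$. So $U$ never exceeds the larger of this level and its value at $S\tau_1$. The same bound on $a$ gives $\omega^2\le U_++C$. For $\tau\ge S\tau_1$ we conclude that
\[
a_1/a+a_1\|m\|\le Ca_1(1+\omega)\le C\big(M(S)+S^{-1/2}\big)+o(1).
\]
At these times $\mathcal M(t/t_1)\le M(S)+o(1)$. Letting $S\to\infty$ proves Eq.~\eqref{scaling} uniformly as long as $L\ge\eta/2$.

Three further facts follow.
\begin{enumerate}
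\item We have $a\ge c\epsilon^{1/4}$ throughout. By Lemma~\ref{global}, the loss reaches $\eta/2$ at a time $\bar t\le C\epsilon^{-3/2}$.
\item When $\eta/2\le L\le3\eta/2$, Eq.~\eqref{Lstar} gives $a\|z\|\ge L(ap)-L\ge L^*-L\ge c$. Then $a\ge c$, and $\|m\|\le C$ by Eq.~\eqref{aomega}.
\item We have $|U|\le C\epsilon^{-1/2}$ up to $\bar t$. The conservation law gives $\|z\|^2=\nu_0+O(\epsilon^{1/2})$, as stated in the main text.
\end{enumerate}

\subsection{Proof of Theorem~\ref{main}}

Choose $\psi$ large enough for the errors $o(1)$ above to be as small as required, and take $t_{\max}=C\psi^{3/2}\ge\bar t$. Then choose $\vartheta$ so that, with the required probability, Lemma~\ref{init} holds and the error in Theorem~\ref{reduction} is at most $\epsilon$, both for $y$ and for the given $\varphi$.

The true and reduced losses differ by at most $\epsilon$. Hence $t_\eta\le\bar t$, and at $t_\eta$ the reduced loss lies in $[\eta/2,3\eta/2]$. By Lemma~\ref{plateau} and Eq.~\eqref{Lstar}, $t_\eta$ comes after the window $\tau\le(1+2s_*)\tau_1$, which contains the peak of $\mathcal M$.

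We have $\big|D-2|\ip{y}{m}|\big|\le2\epsilon$ and $\big||v|-a\big|\le\epsilon$, while $a\ge c\epsilon^{1/4}$. Equation~\eqref{scaling} now gives (iii) and the uniform limit in (i). The value $D(0)=o(1)$ follows from Lemma~\ref{init}, and $D(t_\eta)\le C$ from the second fact above.

Since $\mathcal M$ has a unique maximum and vanishes at infinity, uniform convergence forces $t_*/t_1=\hat t_*+o(1)$. Then $s\in[s_*/2,2s_*]$ at $t_*$. Lemma~\ref{plateau} bounds the distance of the true output from $f^*$ in $\|\cdot\|_1$ by $\|\Delta\|+\epsilon\le C\epsilon^{1/4}$. This proves (ii). \qed

\section{Control cases and projection on the sphere}

\subsection{Proof of Theorem~\ref{controls}}

By Theorem~\ref{reduction}, it suffices to treat the reduced dynamics while $L\ge\eta/2$. In case (i), Lemma~\ref{global} gives
\[
|\ip{y}{m}|\le\|\Pi y\|\,\|p\|+\|z\|\le C\epsilon^{1/2}\epsilon^{-1/2}+C\le C .
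\]

In case (ii), Lemma~\ref{escape} applies, and Eq.~\eqref{convex} with $g=g_0$ gives $\tau\le C(1+\omega)$. On the other hand $|U'|\le2\|z\|\le C$ and $(a^3)'\le3\gamma$, so $\omega^2\le C(1+\tau)$. Hence $\tau$, $\omega$ and $\|m\|$ are bounded by constants. Lemma~\ref{escape} then gives $a\ge c$, so the reduced loss reaches $\eta/2$ in a time at most $C$. \qed

\subsection{Features projected on the unit sphere}

Let $F^\mu=(\sigma(w_i\cdot x^\mu))_{i\le N_1}$ be the feature vector of example $\mu$, and $\hat F^\mu=F^\mu/|F^\mu|$ (any unit vector if $F^\mu=0$). Put $R_0^2=N_1\E\sigma(h)^2$ and $d_\mu=|F^\mu|-R_0$. We work at fixed $\psi$ and $t_{\max}$, on the event $\mathcal E$.

Initially $\E d_\mu^2\le\mathrm{Var}(|F^\mu|^2)/R_0^2\le C$. Also $\|d(t)-d(0)\|\le C|w(t)-w(0)|\le C$. So $\sup_t\|d\|$ is bounded in probability. For $\|\varphi\|_\infty\le2$,
\[
\Phi^*\varphi-\frac{R_0}{P}\sum_\mu\varphi_\mu\hat F^\mu=\frac1P\sum_\mu\varphi_\mu d_\mu\hat F^\mu .
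\]
The indices with $|d_\mu|\le R_0/2$ contribute $\Phi^*$ applied to a vector of norm at most $4\|d\|/R_0$. The other indices contribute a vector of norm at most $4\|d\|^2/R_0$. Since $\|\Phi\|_{\rm op}\le C$ and $R_0\to\infty$, the difference tends to zero in probability, uniformly in $t$.

Suppose now that the classes are balanced, and let $\hat c_\pm=P^{-1}\sum_\mu(1\pm y_\mu)\hat F^\mu$ be the centres of the projected manifolds. The distance and the gyration radii of Ref.~\cite{Ciceri} are $\hat D=|\hat c_+-\hat c_-|$ and $R_\pm^2=1-|\hat c_\pm|^2$. Under the assumptions of Theorem~\ref{main}, in the ordered limit and uniformly in $t\le t_\eta$,
\[
\frac{R_0\hat D}{D_1}=\mathcal M(t/t_1)+o(1),\qquad a_1R_0\sqrt{1-R_\pm^2}=|\ip{1\pm y}{f^*}|\,\mathcal M(t/t_1)+o(1).
\]
If $\sum_\mu x^\mu=0$, then $|\ip{1\pm y}{f^*}|=\ip{y}{f^*}\ge c_0^2$. The maximum of $\hat D$ and the minima of $R_+$ and $R_-$ then all occur at $t/t_1=\hat t_*+o(1)$.

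\end{document}
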